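# The Convergence Delay of Transduced Learners for Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A transduced learner revises its memory and its hypothesis once per datum by means of a finite transducer. Jain, Kuek, Martin and Stephan showed that such a learner can learn all finite sets consistently and conservatively, using a transduced hypothesis space, if it may abstain by outputting the symbol ?. They suspected that abstentions cannot be avoided. The present work proves this in a stronger, quantitative form. Take any transduced learner for the finite sets of binary words which uses a transduced hypothesis space. For every large $n$ there is a text with boundedly many different words, all of length $n$, on which the learner needs $\Omega(n)$ further cycles to converge after it has seen every word. No memory bound, consistency or conservativeness is assumed. As a function of the total length of the set, the bound is tight: a consistent and conservative learner with linearly many abstentions is constructed, where the earlier learner needed exponentially many. Finally, again for transduced hypothesis spaces, the finite subsets of a regular language can be learnt without delay if the language has polynomial growth, and they require linear delay otherwise.

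## 1 Introduction

In Gold's model of learning in the limit [10], a learner receives the members of an unknown language one at a time, in any order and with repetitions and pauses. After each datum it issues a hypothesis, and it succeeds if the hypotheses stabilise on a correct one. The work of a learner can be divided into cycles, each of which maps the old memory and the current datum to a new memory and a hypothesis. Pitt [20] observed that limiting the computation in a cycle often has no effect on what is learnable, because work can be postponed to later cycles. This raises the question of how much postponement a given limitation makes necessary.

Jain, Luo and Stephan [13] studied learners whose cycles are computed by synchronous finite automata, and Case, Jain, Seah and Stephan [3] added work tapes to them. Jain, Kuek, Martin and Stephan [12] introduced *transduced learners*, whose cycles are computed by nondeterministic finite transducers. These learners can retain all data, and they can learn every learnable transduced family [12, Corollary 17]. The quantitative lower bounds in [12] concern the size of the memory. Memory is also the resource studied in recent work on identification and generation in the limit [8,14]. No lower bound on the number of cycles of transduced learners appears to have been published.

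The basic test case is the class of all finite sets. A recursive learner conjectures the list of the words observed, and so it converges at the moment when the last of them appears. The consistent and conservative transduced learner of [12, Example 20], which uses a transduced hypothesis space, behaves differently. It outputs the symbol ? while it reorganises its memory, and one binary word of length $n$ can keep it busy for exponentially many cycles. Its authors remark that the use of ? seems unavoidable and leave this unproved. They also show that ? is not needed for the finite subsets of $0^*1^*\cdots(k-1)^*$ [12, Corollary 12].

The present work determines how far these two results can be improved. The *delay* of a learner on a text for a finite set $D$ is the number of cycles it needs to converge once all of $D$ has appeared. Let $\|D\|=\sum_{x\in D}(|x|+1)$. For transduced learners which use transduced hypothesis spaces, the following is shown.

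1. Every learner for the finite sets of binary words has delay $\Omega(n)$ on some set of $O(1)$ words of length $n$. If the learner is consistent and conservative, it outputs ? throughout this time.
2. Some consistent and conservative learner outputs ? only $O(\|D\|)$ times on each text for each finite set $D$. As with the list memory of [12], its transducer is single-valued on the memory contents which can actually occur.
3. For a regular language $S$, the finite subsets of $S$ can be learnt with delay zero if $S$ has polynomial growth. Otherwise the worst-case delay on sets with $\|D\|\le N$ is $\Omega(N)$ for every learner.

The third result has a counterpart which involves no hypothesis space. A finite transducer can report in each cycle whether the current word from $S$ has occurred before if and only if $S$ has polynomial growth.

The difficulty in the lower bound is that the learner decides where to put the data. Two words stored side by side take many cycles to compare. However, a learner can interleave words, compare a datum with a stored word while reading it, and let its memory grow exponentially with the number of cycles. For each fixed $m$, keeping the convolution of the data learns the sets of at most $m$ words without any delay. Moreover, inequality of words has short nondeterministic certificates. The proof therefore uses an adaptive adversary. It forces the learner to store each of a series of words together with an earlier one, until the resulting pattern is too wide for the transducer which interprets the hypotheses.

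Three classical tools are used: cutting and pasting of computations, as in Hennie [11]; incompressible inputs, as in Paul, Seiferas and Simon [19]; and the three-branch argument for the search number of trees [18,7]. Kutrib, Malcher, Mereghetti and Palano [15] count the sweeps of an iterated transducer, but on a single input whose arrangement is given. Complexity measures based on the point of convergence were studied by Daley and Smith [5]. The delay of Akama and Zeugmann [1] is a different notion, namely a relaxation of consistency.

## 2 Plan of the paper

Section 3 fixes the definitions and relates delay to abstentions. Section 4 gives the upper bound, Theorem 3.

Sections 5 to 7 contain the lower bound. Proposition 6 shows that a fast learner cannot move data far from where it first wrote them. Proposition 8 provides one move of the adversary. Theorem 9 combines these moves along a ternary tree, and Corollary 10 answers the question from [12].

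Section 8 characterises the regular languages whose finite subsets can be learnt without delay. Section 9 lists the remaining questions.

## 3 Preliminaries

The letters of a word $x$ occupy the *places* $0,\ldots,|x|-1$, and $x[i,j)$ is the factor at the places $i,\ldots,j-1$. The empty word is $\varepsilon$. All intervals are intervals of integers. The class of all finite subsets of a language $S$ is written $\mathrm{Fin}(S)$.

### 3.1 Transducers

A *transducer* is a nondeterministic finite automaton with several tapes, each of which has its own one-way head. By adding states, one may assume that each transition reads at most one symbol, from one tape. Outputs are treated as further tapes.

A *run* is an accepting computation. A *moment* of a run is a point before, between or after its transitions. At each moment there is a current state, and each head has a *position*, which is the number of symbols it has read. During a run, every head passes through all positions of its tape.

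A family $\{H_e:e\in I\}$ with a regular index set $I$ is *transduced* if some transducer accepts exactly the pairs $(e,x)$ with $e\in I$ and $x\in H_e$.

### 3.2 Learning Theory

A *text* for $D$ is an infinite sequence of words and pause symbols $\#$ in which exactly the words of $D$ occur. Following [9,12], a learner keeps a string as its memory between cycles.

A *transduced learner* $\mathbf M$ consists of an initial memory, an initial hypothesis and a transducer with four tapes: old memory, datum, new memory and hypothesis. A hypothesis is an index of the hypothesis space or the symbol ?. Both $\#$ and ? are treated as one-letter words. For each datum and each memory content which can occur, the transducer must have a run, and all its runs must give the same outputs.

Nothing is required of strings which never occur as memory. The list memory of [12, Description 18] needs the same convention, since a search in a list with repeated entries could have several outcomes. The lower bounds below apply in particular to transducers which are single-valued on all strings. Remark 4 gives an upper bound for such transducers.

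Let $hyp_t$ be the hypothesis after $t$ cycles. The learner *learns* $D$ if on every text for $D$ the sequence of hypotheses is eventually constant, with a value $e$ such that $H_e=D$. The following properties refer to the texts for the class being learnt.

- The learner is *consistent* if every hypothesis other than ? contains all words seen so far.
- It is *conservative* [2] if it abandons an index $e$ only after a word outside $H_e$ has been seen.
- It is *iterative* [22] if its memory always equals its hypothesis.

Case and Kötzing [4] showed that consistency and conservativeness do not in general prevent polynomial time learners from postponing work.

### 3.3 Delay

Let $\mathbf M$ learn a finite set $D$. Given a text for $D$, let $t_0$ be the least number of cycles after which all of $D$ has appeared. The *delay* on this text is the least $d$ such that $hyp_t=hyp_{t_0+d}$ for all $t\ge t_0+d$. The supremum over all texts for $D$ is denoted by $\mathrm{delay}_{\mathbf M}(D)$.

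**Proposition 1.** *Let $\mathbf M$ be a consistent and conservative learner for $\mathrm{Fin}(S)$. If its delay on a text is $d$, then $hyp_t={?}$ whenever $t_0\le t<t_0+d$.*

**Proof.** Suppose that $t\ge t_0$ and that $hyp_t$ is an index. By consistency, it contains every word of the text. By conservativeness, it is never abandoned. Hence $t\ge t_0+d$. □

## 4 Learning Finite Sets with Linear Delay

A transducer can verify that a word occurs in a list by guessing the entry. To verify that a word does not occur, it needs additional information. The list memory of [12] supplies this by listing all words up to some bound. The following structure instead records where a word can leave the prefix tree of the data.

**Description 2.** Let $\Sigma'=\Sigma\cup\{\dashv\}$, where $\dashv$ is an end marker. The memory is a list of *lines*. The first line consists of a start symbol $\vdash$ alone. Each other line has the form ${\vdash}\,y\,{\dashv}$ and is called the line of the word $y$. A symbol in a line *spells* the word formed by the letters of that line up to and including this symbol. A start symbol spells $\varepsilon$.

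Each symbol of a line carries a set of *exits*, which is a subset of $\Sigma'$. The following invariant is maintained.

> If $u\in\Sigma^*$ is spelt in some line, $b\in\Sigma'$, and $ub$ is spelt in no line, then exactly one symbol spelling $u$ has the exit $b$. There are no other exits.

Initially only the first line is present, and its start symbol has all exits.

By the invariant, each word $z$ satisfies exactly one of two conditions. Either $z$ has a line, or $z{\dashv}=ubv$ where a symbol spelling $u$ has the exit $b$. In the second case this symbol is unique, and $z$ is recorded provisionally by inserting the *note* $[bv]$ directly behind it. A symbol of this note spells $u$ followed by the part of the note up to that symbol. Notes are not counted as parts of lines.

For example, suppose that $01$ is the only word with a line. The symbol $0$ of that line has the exits $0$ and $\dashv$. The datum $001$ is then recorded by writing ${\vdash}\,0\,[01{\dashv}]\,1\,{\dashv}$.

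For a memory content $e$, let $H_e$ consist of the words $z$ such that $z{\dashv}$ is spelt in a line or in a note. These sets form a transduced family, because a transducer can guess the line and, where needed, the note.

**Theorem 3.** *Let $\Sigma$ be a finite alphabet and let $k\ge1$. The class $\mathrm{Fin}(\Sigma^*)$ has a consistent and conservative transduced learner, using a transduced hypothesis space, which on each text for a finite set $D$ outputs ? at most $6\|D\|/k$ times and uses memory $O(\|D\|^2+1)$. The class also has a consistent iterative transduced learner, using the same space, with delay at most $6\|D\|/k$.*

**Proof.** Each cycle consists of one input step followed by $k$ maintenance steps.

The *input step* copies the memory. If the datum is a word, it also guesses a line and compares the datum with it, skipping the notes. If the datum is the word of this line, nothing is changed. If the datum leaves the line through an exit, the rest of the datum is inserted as a note. All other guesses are rejected. By the invariant, there is exactly one outcome.

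The *maintenance steps* are idle if there is no note. Otherwise they are grouped into phases, each of which treats one word $z$ by marking it letter by letter, as in the clean-up of [12, Proposition 14]. The *successors* of a symbol in a line are the next symbol of that line and the first letters of the notes in between. The successor of a letter in a note is the next letter of the note. A phase has the following steps.

1. Select the leftmost note and let $z$ be its word. Mark all start symbols. The mark in the line to which the selected note is attached is the *leader*. At the end of the memory, open a *draft* consisting of a start symbol. The draft is ignored by input steps and in the definition of $H_e$.
2. For each letter $b$ of $z{\dashv}$ in turn, perform one step which does all of the following.
   - Guess $b$. If a marked symbol has the exit $b$, flag this exit.
   - Replace each mark by marks on those successors which carry the letter $b$. The leader moves towards the end of the selected note, which verifies the guess.
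   - If an exit was flagged in an earlier step of this phase, give the last symbol of the draft the exits $\Sigma'\setminus\{b\}$.
   - Append $b$ to the draft, without exits.
3. If an exit is flagged, remove it and turn the draft into a line. Otherwise delete the draft. Delete every note whose end marker is marked, and erase all marks.

Each step is one pass of a transducer which guesses and verifies a bounded amount of information. Input steps leave marks and flags in place and disregard them. The composition of the steps of a cycle is again computed by a transducer.

At any time during a phase, all marked symbols spell the current prefix of $z{\dashv}$. Every symbol which spells this prefix and was present at the start of the phase is marked. Hence an exit is flagged if and only if $z$ has no line. In that case, the draft receives exits precisely at those prefixes of $z$ which were not yet spelt in a line, so the last step preserves the invariant. Furthermore, the phase deletes only notes for $z$, and it deletes all notes for $z$ which were present at its start. It follows that $H_e$, for the current memory $e$, is always the set of words seen.

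After the first phase for $z$, this word has a line and receives no further notes. A second phase removes any notes for $z$ which remain. Thus each word has at most two phases, of $|z|+3$ steps each, and at most $6\|D\|$ maintenance steps are not idle.

If a cycle ends with a note in the memory, then none of its $k$ maintenance steps was idle. So there are at most $6\|D\|/k$ such cycles. Each cycle which creates a note has a step which is not idle, so at most $6\|D\|$ notes are ever created. This gives the memory bound.

The first learner outputs ? when there is a note, and outputs its memory otherwise. A memory without notes changes only when a new word arrives, so this learner is consistent and conservative. The second learner always outputs its memory. Both have converged as soon as all of $D$ has been seen and no note is left. □

**Remark 4.** If consistency, conservativeness and iterativeness are not required, linear delay is also attained by a transducer which is single-valued on all strings.

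Let the input step deterministically write every word $z$ as a note $[z{\dashv}]$ behind the earlier notes of the first line. Perform one maintenance step per cycle. This step has a single input, and every binary rational relation contains a rational function with the same domain [6], so it can be made single-valued. Output the bare list of lines as the hypothesis.

The leftmost note is now the oldest. Once all of $D$ has appeared, the current phase and at most one further phase per word suffice to give every word a line. The delay is therefore at most $6\|D\|$.

## 5 Where a Fast Learner Keeps its Data

The following assumptions hold in Sections 5 to 7. The transduced learner $\mathbf M$ learns $\mathrm{Fin}(\{0,1\}^*)$. Its hypothesis space is accepted by a transducer $\mathbf K$ with $s$ states, and $m=s\cdot3^{s+1}$. The integers $n\ge2$ and $d\ge0$ satisfy

$$\mathrm{delay}_{\mathbf M}(D)\le d\quad\text{for all }D\subseteq\{0,1\}^n\text{ with }|D|\le m. \tag{1}$$

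The aim is to show that $n=O(d+\log n)$. All constants depend only on $\mathbf M$ and $\mathbf K$. The present section combines many cycles into one transducer and compares its runs with those of $\mathbf K$.

**Description 5.** A *history* is a tuple $X=(x_1,\ldots,x_k)$ of words from $\{0,1\}^n$ with $1\le k\le m$. Repetitions are allowed. Let $mem(X)$ and $hyp(X)$ be the memory and the hypothesis of $\mathbf M$ after the data

$$x_1\,\#^d\,x_2\,\#^d\cdots x_k\,\#^d.$$

By (1), $hyp(X)$ is the final hypothesis on every text for $\{x_1,\ldots,x_k\}$ which begins in this way. Therefore

$$H_{hyp(X)}=\{x_1,\ldots,x_k\},\qquad hyp(X,x_j)=hyp(X)\ \text{ if } j\le k<m. \tag{2}$$

Let $\mathbf A_k$ be the transducer which runs $k(d+1)$ copies of $\mathbf M$ side by side, one for each cycle. Each symbol of an intermediate memory is guessed and processed simultaneously by the two copies concerned. Intermediate hypotheses are guessed and discarded. The initial memory and the pauses are supplied by the finite control. Subject to this, the transitions of the copies may be interleaved in any order.

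The transducer $\mathbf A_k$ has $2^{O(d+1)}$ states. It has $k$ data tapes, a memory tape and a hypothesis tape. With a history $X$ on the data tapes, it accepts exactly the outputs $mem(X)$ and $hyp(X)$. Such a run is called a *run on $X$*. The *vector* of a moment is the tuple $p=(p_1,\ldots,p_k)$ of the positions of the data heads, and the run is said to *visit* this vector.

Two operations on runs will be used.

*Splicing.* Suppose that runs on $X$ and $X'$ have moments with the same state and the same vector $p$. The first run up to its moment, followed by the second run from its moment on, is a run on the history with the words

$$x_j[0,p_j)\,x'_j[p_j,n),\qquad j=1,\ldots,k.$$

Hence the memory and the hypothesis of this history are obtained by splicing the outputs in the same way. The spliced run visits every vector which both given runs visit. Indeed, such a vector is comparable with $p$ in the coordinatewise order. If it is smaller, the first run visits it before the cut. If it is larger, the second run visits it after the cut.

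*Extending.* Let $k<m$ and $z\in\{0,1\}^n$. Take a moment of a run on $X$, with vector $p$. Take also a moment of a run of $\mathbf M$ on $(mem(X),z)$, with the datum head at $r$. Suppose that the heads on $mem(X)$ have the same position at these two moments. Interleave the parts of the two runs before these moments, then the parts after them, and add runs for the $d$ pauses. The result is a run on $(X,z)$ which visits $(p,r)$. It also visits an *extension*, by one further coordinate, of every vector visited by the given run on $X$.

The data will be variants of one incompressible word. Fix $g\in\{0,1\}^n$ whose Kolmogorov complexity, given $n$ and $d$, is at least $n$. Such a word exists by counting; see [16]. A *block* is a set of places of the form $\{i,i+2,\ldots,i+2(\ell-1)\}$. The following property of $g$ is all that is needed.

> **(R)** Suppose that a fixed algorithm computes the bits of $g$ on a block $B$ from $n$, $d$, $B$, the bits of $g$ outside $B$, and $L$ further bits. Then $|B|\le L+O(\log n)$.

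This holds because these data describe $g$ with $n-|B|+L+O(\log n)$ bits. A history is called *admissible* if all its words agree with $g$ at all odd places.

For an index $h$, a position $i$ in $h$ and a word $y$, let $R(h,i,y)$ be the set of all $r$ such that some run of $\mathbf K$ on $(h,y)$ has a moment with head positions $(i,r)$.

**Proposition 6.** *There is a positive integer $\delta=\Theta(d+\log n)$ with the following property. Let $X$ be an admissible history and let $h=hyp(X)$. Take a moment of a run on $X$ with vector $p$ and with the hypothesis head at $i$. For a word $y$ of $X$, put $P_y=\{p_j:x_j=y\}$. Then each element of $P_y$ is at distance less than $\delta$ from some element of $R(h,i,y)$, and conversely.*

**Proof.** Write $h=h_1h_2$ with $|h_1|=i$. Let $C_j$ be the set of pairs $(q,r)$ such that some run of $\mathbf K$ on $(h,x_j)$ has a moment with state $q$ and head positions $(i,r)$.

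If $(q,r)\in C_j$ and $(q,r')\in C_{j'}$, then $x_j[0,r)\,x_{j'}[r',n)\in H_h$. By (2), this word has length $n$, so $r=r'$. Thus each state occurs with at most one position, and $\bigcup_jC_j$ has at most $s$ elements.

Choose a set $Z$ of at most $m^2$ places such that any two different words of $X$ differ on $Z$. The *record* of the moment consists of the following items:

- $k$, $p$ and the state of $\mathbf A_k$;
- $Z$ and the bits of each $x_j$ on $Z$;
- the sets $C_1,\ldots,C_k$;
- the set of states which $\mathbf K$ can reach from its start state by reading $h_1$ together with some word;
- the set of states from which $\mathbf K$ can accept by reading $h_2$ together with some word.

The record has $O(d+\log n)$ bits. Let $X'$ be the lexicographically first history whose different words differ on $Z$ and which has a run with a moment having this record. It exists because $X$ qualifies. It can be computed from $n$, $d$ and the record by a finite search, and it need not be admissible.

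If $x'_j$ agreed with $x_j$ on $\delta$ consecutive places, then the record and $j$ would determine $g$ on a block of $\lfloor\delta/2\rfloor$ odd places. Choose $\delta$ to be a sufficiently large constant multiple of $d+\lceil\log n\rceil$. Then (R) gives:

$$x_j\text{ and }x'_j\text{ do not agree on any }\delta\text{ consecutive places.} \tag{3}$$

Write $hyp(X')=h'_1h'_2$, cut at the moment found for $X'$. Splicing the two runs and applying (2) yields

$$H_{h_1h'_2}=\{x_j[0,p_j)\,x'_j[p_j,n): j\le k\}. \tag{4}$$

It is claimed that also

$$H_{h_1h'_2}=\{x_j[0,r)\,x'_j[r,n): j\le k,\ (q,r)\in C_j\}. \tag{5}$$

The inclusion from right to left follows by splicing runs of $\mathbf K$, since the sets $C_j$ are the same for both histories.

For the other inclusion, suppose that $\mathbf K$ reaches a state $q$ by reading $(h_1,u)$ and accepts from $q$ by reading $(h'_2,v)$. By the last item of the record, $\mathbf K$ can also accept from $q$ by reading $h_2$ and some word. Hence $u=x_a[0,r)$ for some $a$ with $(q,r)\in C_a$. In the same way, the fourth item gives $v=x'_b[r',n)$ for some $b$ with $(q,r')\in C_b$. As shown above, $r=r'$.

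Now $\mathbf K$ accepts $(h,\,x_a[0,r)\,x_b[r,n))$ through the state $q$. So $x_a[0,r)\,x_b[r,n)=x_j$ for some $j$ with $(q,r)\in C_j$. Likewise, $x'_a[0,r)\,x'_b[r,n)$ is a word of $X'$. It has the same bits on $Z$ as $x_j$, so it equals $x'_j$. Therefore $uv=x_j[0,r)\,x'_j[r,n)$, which proves (5).

Finally, let $y=x_j$ and $y'=x'_j$. Restricting (4) and (5) to the words which agree with $y$ on $Z$ gives

$$\{y[0,r)\,y'[r,n):r\in P_y\}=\{y[0,r)\,y'[r,n):r\in R(h,i,y)\}.$$

If two values of $r$ produce the same word, then $y$ and $y'$ agree between them. By (3), the two values differ by less than $\delta$. □

If the words of $X$ are distinct, then each $P_y$ is a singleton. In that case, *every* run of $\mathbf K$ on $(h,x_j)$ stays at distance less than $\delta$ from the $j$-th data head of *every* run on $X$, when the two are compared at the same position of $h$.

**Corollary 7.** *Let $X=(x_1,\ldots,x_k)$ be an admissible history of distinct words.*

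(a) *No vector visited by a run on $X$ has $s+1$ coordinates at pairwise distance at least $2\delta$.*

(b) *If $k<m$ and a run on $(X,x_w)$ visits $(p,r)$, then $|p_w-r|<4\delta$.*

(c) *Suppose that two runs on $X$ visit $p$ and $p'$, respectively, where $p_w=p'_w=c$, $p_j\le c-\delta$ and $p'_j\ge c+\delta$. Then every run on $X$ has a moment at which the heads $w$ and $j$ are both at distance less than $2\delta$ from $c$.*

**Proof.** Let $h=hyp(X)$.

(a) Each coordinate is at distance less than $\delta$ from one of the at most $s$ positions which occur in $\bigcup_jC_j$.

(b) By (2), $hyp(X,x_w)=h$. Let $i$ be the position of the hypothesis head when $(p,r)$ is visited. Proposition 6, applied to $(X,x_w)$, shows that each of $p_w$ and $r$ is at distance less than $\delta$ from an element of $R(h,i,x_w)$. Applied to a moment of a run on $X$ with the hypothesis head at $i$, it shows that any two elements of $R(h,i,x_w)$ differ by less than $2\delta$.

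(c) Let $i$ and $i'$ be the positions of the hypothesis head at the two moments. Fix runs of $\mathbf K$ on $(h,x_j)$ and on $(h,x_w)$.

In the run on $(h,x_j)$, the second head is below $c$ while the first is at $i$, and it is above $c$ while the first is at $i'$. So this run has a moment with head positions $(i'',c)$, where $i<i''<i'$.

In the run on $(h,x_w)$, the second head is at distance less than $\delta$ from $c$ while the first is at $i$ or at $i'$. By monotonicity, the same holds at $i''$.

Every run on $X$ has a moment with the hypothesis head at $i''$. Proposition 6 at this moment gives the assertion. □

## 6 Forcing Two Words to be Stored Together

By Corollary 7(b), a repeated word has to be read where its first copy is stored. This section produces a *new* word which is read there as well. The learner can avoid this only by placing the new head far from all other heads, and by Corollary 7(a) it cannot do so often.

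**Proposition 8.** *There is an integer constant $\gamma\ge2$ for which the following holds. Assume that:*

- *$X=(x_1,\ldots,x_k)$, with $k<m$, is a history of distinct words which agree with $g$ outside a set $U$, and $U$ is a union of at most $4m$ blocks of even places;*
- *$V$ is a set of at most $m$ vectors, all visited by one run on $X$, and $p\in V$, $w\le k$ and $c=p_w$;*
- *$J=[a,b]\subseteq[0,n]$ satisfies $a\le c-4\delta$ and $b\ge c+4\delta$;*
- *$B_1,B_2\subseteq[a,c)$ and $B_3,B_4\subseteq[c,b)$ are blocks of even places, disjoint from each other and from $U$, each of size at least $\gamma(|U|+\delta)$.*

*Let $z=x_w$ and $B=B_1\cup B_2\cup B_3\cup B_4$. Then there are a history $X^*=(x_1^*,\ldots,x_k^*)$ which agrees with $X$ outside $B$, and a run on $(X^*,z)$, such that:*

(i) *$x_w^*$ differs from $z$ on each of $B_1$ and $B_2$, or on each of $B_3$ and $B_4$;*

(ii) *the run visits an extension of every vector in $V$;*

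(iii) *the run has a **meeting**, that is, a moment at which the heads $w$ and $k+1$ are both in $J$, or it has an **escape**, that is, it visits a vector $(p,r)$ with $|r-p_j|\ge2\delta$ for all $j\le k$.*

*The history $(X^*,z)$ is admissible, and its words are distinct.*

**Proof.** The last sentence holds for every $X^*$ which agrees with $X$ outside $B$ and satisfies (i). Indeed, only even places are changed, the words of $X$ already differ on $U$, and $z$ agrees with $x_w^*$ on $U$ but not on $B$.

Let $F$ be the set of positions outside $J$ which are at distance less than $2\delta$ from some coordinate of $p$. Then $|F|\le4m\delta$. For strings $\mu$ and $\nu$, define two sets of pairs $(q,r)$, where $q$ is a state of $\mathbf M$ and $r\in F$.

- $\mathrm{Left}(\mu)$ contains $(q,r)$ if $r<a$ and $\mathbf M$ can go from its start state to $q$ by reading $\mu$ as old memory and $z[0,r)$ as datum.
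- $\mathrm{Right}(\nu)$ contains $(q,r)$ if $r>b$ and $\mathbf M$ can go from $q$ to an accepting state by reading $\nu$ as old memory and $z[r,n)$ as datum.

Arbitrary outputs are allowed in both definitions. The parts of $z$ which occur in them do not meet $B$.

*A second history.* Choose a moment with vector $p$ in the given run. Write $mem(X)=\mu_0\nu_0$, cut at this moment. For $f:B\to\{0,1\}$, let $X^f$ result from $X$ by writing $f$ on the places $B$ of all words.

Take the lexicographically first $f$ for which some run on $X^f$ visits all of $V$ and has a moment with the following properties. Its vector is $p$, its state is that of the chosen moment, and it cuts the memory into $\mu_1\nu_1$ with

$$\mathrm{Left}(\mu_1)=\mathrm{Left}(\mu_0),\qquad \mathrm{Right}(\nu_1)=\mathrm{Right}(\nu_0). \tag{6}$$

Such an $f$ exists, since the restriction of $g$ to $B$ qualifies.

This $f$ can be found by a finite search from $n$, $d$, the bits of $g$ outside $B$, and $O(|U|+\delta)$ further bits. These bits describe $U$, the four blocks, the words of $X$ on $U$, the objects $V,p,w,J$, the state, and the two sets in (6). If $\gamma$ is large enough, (R) implies that $f$ differs from $g$ on each of the four blocks.

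Put $X^{00}=X$ and $X^{11}=X^f$. Splicing their runs in both orders gives histories $X^{01}$ and $X^{10}$, with memories $\mu_0\nu_1$ and $\mu_1\nu_0$. All four histories agree outside $B$. Each has a run which visits all of $V$ and which has the vector $p$ at a moment when the memory head is between the two parts of the memory. The word $z$ agrees with $g$ on $B$, and the tape $w$ is cut at $c$. Hence each of $X^{01}$, $X^{10}$ and $X^{11}$ satisfies (i).

*Presenting $z$.* Call $(q,r)$ a *crossing* for $X^{ij}$ if some run of $\mathbf M$ on $(\mu_i\nu_j,z)$ has a moment with state $q$, with the old-memory head between $\mu_i$ and $\nu_j$, and with the datum head at $r$. Each of the four histories has a crossing. By the extension operation, a crossing $(q,r)$ for $X^{ij}$ gives a run on $(X^{ij},z)$ which satisfies (ii) and visits $(p,r)$.

Suppose that $X^{01}$ or $X^{10}$ has a crossing with $r\notin F$. If $r\in J$, the resulting run has a meeting. Otherwise it has an escape. So assume from now on that all crossings of these two histories have $r\in F$.

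Let $(q,r)$ be a crossing for $X^{01}$. If $r>b$, then $(q,r)\in\mathrm{Right}(\nu_1)=\mathrm{Right}(\nu_0)$, so $(q,r)$ is also a crossing for $X^{00}$. Then a run on $(X,x_w)$ visits $(p,r)$ with $r-p_w>4\delta$, contrary to Corollary 7(b). Hence $r<a$. Now $(q,r)\in\mathrm{Left}(\mu_0)=\mathrm{Left}(\mu_1)$, so $(q,r)$ is a crossing for $X^{11}$.

Let $(q',r')$ be a crossing for $X^{10}$. If $r'<a$, the first equation of (6) makes it a crossing for $X^{00}$, again contrary to Corollary 7(b). Hence $r'>b$, and the second equation of (6) makes it a crossing for $X^{11}$.

Thus there are two runs on $(X^{11},z)$, both satisfying (ii), which visit $(p,r)$ and $(p,r')$ with $r<a$ and $r'>b$. By Corollary 7(c), each of them has a meeting. Take $X^*=X^{11}$. □

## 7 The Linear Lower Bound

The meetings are now arranged in the shape of a ternary tree. The hypothesis has to accommodate this tree along a line, and this requires more than $s$ states.

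**Theorem 9.** *Let $\mathbf M$ be a transduced learner for $\mathrm{Fin}(\{0,1\}^*)$ whose hypothesis space is accepted by a transducer with $s$ states. There is a constant $\alpha>0$ such that, for every sufficiently large $n$, some set $D$ of at most $s\cdot3^{s+1}$ words of length $n$ satisfies $\mathrm{delay}_{\mathbf M}(D)\ge\alpha n$.*

**Proof.** Assume (1) and define

$$\ell_k=\gamma\Big(\delta+4\sum_{j=1}^{k-1}\ell_j\Big)\quad(1\le k\le m),\qquad \lambda_t=2\ell_m(12s+12)^t\quad(0\le t\le s).$$

Then $\lambda_0\ge4\delta$ and $\lambda_s=O(d+\log n)$. It will be shown that $n\ge\lambda_s$ is impossible. Consequently, for a small enough $\alpha>0$ and all large $n$, assumption (1) fails for $d=\lfloor\alpha n\rfloor$, which is the theorem. So suppose that $n\ge\lambda_s$.

*Construction of the history.* Take the complete ternary tree whose root has height $s$ and whose leaves have height $0$. Each node $v$ will receive a data tape and an interval $I_v$ of positions, of length $\lambda_t$ if $v$ has height $t$. The construction maintains a history, a run on it, a set $U$ of used places and a set $V$ of vectors visited by the run.

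Begin with the history $(g)$, any run on it, and $U=V=\emptyset$. The root receives the only tape and the interval $[0,\lambda_s]$. The other nodes are treated from the top down.

Let $u$ have height $t+1$. Divide $I_u$ into three equal parts, one for each child. For a child $v$, let $G_v$ be its part without the two endpoints. Divide this part into $4s+4$ cells of length $\lambda_t$, numbered from $0$ to $4s+3$. Let $J_v$ be the closed interval formed by the cells $1,\ldots,4s+2$, and let $c$ be its midpoint. Choose a vector $p$ visited by the current run whose coordinate for $u$ is $c$.

Make up to $s$ attempts. Attempt $j$ applies Proposition 8 to the tape of $u$, the interval $J_v$, the vector $p$ and the set $V\cup\{p\}$. If the history currently has $k$ words, the blocks $B_1,\ldots,B_4$ have size $\ell_k$ and lie in the cells

$$j,\qquad s+1+j,\qquad 2s+1+j,\qquad 3s+2+j.$$

Adopt the resulting history and run, add the blocks to $U$, and replace the vectors in $V$ by their extensions.

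- If there is a meeting, give the new tape to $v$, add the vector of the meeting to $V$, and stop the attempts. Let $I_v$ be the cell $s+1$ if the words of $u$ and $v$ differ on each of $B_1$ and $B_2$. Otherwise let $I_v$ be the cell $3s+2$.
- If there is no meeting, replace $p$ by the vector $(p,r)$ of the escape and go on to the next attempt. The new word stays in the history but belongs to no node.

Some attempt has a meeting. Otherwise $c$ and the $s$ new coordinates of $p$ would be at pairwise distance at least $2\delta$, contrary to Corollary 7(a).

The assumptions of Proposition 8 hold throughout. The blocks used for $v$ lie in its part of $I_u$ and outside $I_v$, while those used for its descendants lie inside $I_v$. Hence all blocks are disjoint. Their sizes satisfy $\ell_k=\gamma(|U|+\delta)$. The final number of words is at most $1+s(3+\cdots+3^s)\le m$.

Let $D$ be the set of words of the final history, let $h$ be its hypothesis, and let $y_v$ be the final word on the tape of $v$. By (2), $H_h=D$. Fix a run $\kappa_v$ of $\mathbf K$ on $(h,y_v)$ for each node $v$.

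*Clashing points.* A *point* is a pair $(v,r)$ of a node and a position $r\in[0,n]$. It lies *over* a position $i$ of $h$ if $\kappa_v$ has a moment with head positions $(i,r)$. Two points $(v,r)$ and $(v',r')$ *clash* if at least one of the words

$$y_v[0,r)\,y_{v'}[r',n),\qquad y_{v'}[0,r')\,y_v[r,n)$$

is not in $D$. Points with $r\ne r'$ always clash, because all words of $D$ have length $n$.

Clashing points over the same position have different states of $\mathbf K$, as otherwise their runs could be spliced. Thus

$$\text{at most }s\text{ pairwise clashing points lie over any position of }h. \tag{7}$$

*Claim A. Let $v$ be a child of $u$, let $v'$ be $v$ or a descendant of $v$, and let $r'\in I_v$. Then $(v',r')$ clashes with every point $(u,r)$.*

Only the case $r=r'$ needs proof. Consider the attempt which created the tape of $v$. Let $U_0$ be the set of places used before it, and let $B$ be the union of its blocks. Directly after this attempt, exactly two words agreed with the word of $u$ on $U_0$, namely those of $u$ and $v$.

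Later attempts change nothing on $U_0\cup B$, and each of them adds a word which agrees there with an existing word. This has two consequences. First, each word of $D$ which agrees with $y_u$ on $U_0$ agrees on $B$ with $y_u$ or with $y_v$. Second, $y_{v'}$ agrees with $y_v$ on $U_0\cup B$, since each node on the path from $v$ to $v'$ inherits these bits from its parent.

By the choice of $I_v$, the words $y_u$ and $y_v$ differ at a place of $B$ to the left of $I_v$ and at a place of $B$ to its right. The word $y_u[0,r)\,y_{v'}[r,n)$ agrees with $y_u$ on $U_0$. It differs from $y_v$ at the first of these places and from $y_u$ at the second. So it is not in $D$, which proves Claim A.

*Shadows.* The *shadow* of a set of points is the set of positions of $h$ over which one of the points lies. Since heads move monotonically and in unit steps, the shadow of $\{v\}\times E$ is an interval whenever $E$ is an interval.

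Let $v$ be a child of $u$. The final run still has a moment at which the heads of $u$ and $v$ are both in $J_v$. Let $i$ be the position of the hypothesis head at this moment. By Proposition 6, the points of $u$ and $v$ over $i$ have positions at distance less than $\delta$ from $J_v$. These positions lie in $G_v\subseteq I_u$. Therefore

$$\text{the shadows of }\{u\}\times I_u\text{ and }\{v\}\times G_v\text{ intersect.} \tag{8}$$

Define sets of points from the leaves upwards by

$$W_u=(\{u\}\times I_u)\cup\bigcup_{v\text{ child of }u}W_v^+,\qquad W_v^+=W_v\cup(\{v\}\times G_v).$$

The points of $W_u$ have their positions in $I_u$, and those of $W_v^+$ have their positions in $G_v$. Induction, using $I_v\subseteq G_v$ and (8), shows that the shadows of all these sets are intervals. By (8), the same is true for the union of $\{u\}\times I_u$ with the sets $W_v^+$ of any selection of its children.

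*Claim B. If $u$ has height $t$, then $t+1$ pairwise clashing points of $W_u$ lie over a common position of $h$.*

This is clear for $t=0$. Let $u$ have height $t+1$. The induction hypothesis gives one position for each child. Name the children $v_1,v_2,v_3$ so that these positions satisfy $i_1\le i_2\le i_3$. The shadow of

$$(\{u\}\times I_u)\cup W_{v_1}^+\cup W_{v_3}^+$$

is an interval which contains $i_1$ and $i_3$. Hence some point of this set lies over $i_2$.

This point clashes with all points of $W_{v_2}$. If it belongs to $u$, this is Claim A. Otherwise its position lies in $G_{v_1}\cup G_{v_3}$, which is disjoint from $I_{v_2}$. Adding it to the $t+1$ points for $v_2$ proves Claim B.

For the root, Claim B contradicts (7). This completes the proof. □

**Corollary 10.** *Every consistent and conservative transduced learner for $\mathrm{Fin}(\{0,1\}^*)$ which uses a transduced hypothesis space must output ?. For every sufficiently large $N$, it does so $\Omega(N)$ times in succession on some text for a set $D$ with $\|D\|\le N$. This order of growth is optimal.*

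**Proof.** Apply Theorem 9 with $n=\lfloor N/m\rfloor-1$, and then Proposition 1. Theorem 3 gives the matching upper bound. □

The constant $\alpha$ has to depend on the learner, because $k$ in Theorem 3 can be increased without changing the hypothesis space.

## 8 Finite Subsets of Regular Languages

This section shows that the learner of [12, Corollary 12] already covers, up to coding, all regular languages whose finite subsets can be learnt without delay.

A language has *polynomial growth* if its number of words of length at most $n$ is bounded by a polynomial in $n$. A *novelty detector* for $S$ is defined like a transduced learner, except that it receives only words of $S$ and outputs an answer instead of a hypothesis. The answer must be "old" if the current word has occurred before and "new" otherwise.

**Theorem 11.** *For a regular language $S$, the following are equivalent.*

(a) *$S$ has polynomial growth.*

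(b) *$S$ has a novelty detector.*

(c) *$\mathrm{Fin}(S)$ has a consistent and conservative transduced learner, using a transduced hypothesis space, which never outputs ?.*

(d) *$\mathrm{Fin}(S)$ has a transduced learner, using a transduced hypothesis space, whose worst-case delay on the sets with $\|D\|\le N$ is $o(N)$.*

*If these conditions hold, delay zero is attainable. If they fail, every transduced learner for $\mathrm{Fin}(S)$ with a transduced hypothesis space has worst-case delay $\Omega(N)$, and $O(N)$ is attainable.*

**Proof.** Assume that $S\neq\emptyset$, and take a deterministic automaton for $S$ in which every state lies on an accepting path. The proof uses the standard distinction between two cases; compare [21].

*Case 1: each state has at most one outgoing transition which stays in its strongly connected component.* List the components in topological order. Assign one letter to all transitions within the first component, then a separate letter to each transition leaving it, and continue in this way. Let the letters be $0,\ldots,k-1$ in the order of assignment.

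Reading these letters along the accepting path defines a length-preserving transduction from $S$ into $0^*1^*\cdots(k-1)^*$. It is injective, because a state and a letter determine the next transition. In particular, $S$ has polynomial growth.

*Case 2: some state has two such transitions.* Then this state has two loops which begin with different letters. Taking powers gives words $v_0\ne v_1$ of equal length, and words $u$ and $w$, with $u\{v_0,v_1\}^*w\subseteq S$. So $S$ does not have polynomial growth.

(a) ⇒ (b). Case 1 applies, so it suffices to give a detector for $0^*1^*\cdots(k-1)^*$. The data structure is the one behind [12, Proposition 8 and Corollary 12]. The memory lists the prefix tree of the data in preorder, with the children of each node in decreasing order. The root is written as a special symbol and every other node as its last letter. The nodes which are data are marked.

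Suppose that the transducer has reached a node and the next letter of the datum is $b$. It copies the memory up to the next letter which is at most $b$, or up to the end. The subtrees of the children greater than $b$ contain only letters greater than $b$. They are followed by the child $b$ if this child exists, and otherwise by a letter smaller than $b$ or by the end of the memory. So the transducer either finds the child or finds the place where the rest of the datum has to be inserted. It finally marks the node of the datum, and answers "old" if that node was already marked.

(b) ⇒ (c). Let $H_e$ be the set of all $z\in S$ for which the detector has a run on $(e,z)$ with the answer "old". These sets form a transduced family.

The learner outputs its memory as its hypothesis. On a pause, it keeps the memory. On a word, it guesses the answer and verifies it by simulating the detector. It copies the old memory if the answer is "old", and adopts the detector's new memory otherwise.

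Its memory $e$ is therefore always that of the detector after the sequence of first occurrences. So $H_e$ is exactly the set of words seen, and $e$ changes only on new words.

(c) ⇒ (d). By Proposition 1, the delay is zero.

(d) ⇒ (a). Suppose that Case 2 applies, and let $\varphi(b_1\cdots b_n)=uv_{b_1}\cdots v_{b_n}w$. This map is injective and is computed by a transducer. Given a transduced learner for $\mathrm{Fin}(S)$, feed it $\varphi(y)$ for each binary datum $y$, and interpret each index $e$ as $\varphi^{-1}(H_e)$.

This yields a transduced learner for $\mathrm{Fin}(\{0,1\}^*)$, with a transduced hypothesis space and with the same delay on corresponding texts. By Theorem 9, for all large $n$ the given learner has delay $\Omega(n)$ on a set of boundedly many words of length $|uw|+n|v_0|$. Its worst-case delay is thus $\Omega(N)$, and (d) fails. The upper bound $O(N)$ is Theorem 3. □

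## 9 Conclusion and Open Problems

Transduced learners can learn the finite sets, but with a transduced hypothesis space they must lag behind their data. Over an alphabet with at least two letters, the optimal worst-case lag is linear in the total length of the set, whatever the amount of memory. Thus the abstentions in [12, Example 20] can be reduced from exponentially many to linearly many, and no further. Within a regular language, they can be removed exactly when the language has polynomial growth.

The lower bound uses the finite state set of the hypothesis space in an essential way. The result on novelty detectors needs no hypothesis space, but a learner with an arbitrary space might revise its hypothesis correctly without being able to tell that it has done so. This leads to the first of the following questions.

**Open Problem 12.**

(a) *Is there a consistent and conservative transduced learner for $\mathrm{Fin}(\{0,1\}^*)$ which never outputs ?, if its hypothesis space may be any uniformly recursive family in the sense of [17]?*

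(b) *For transduced hypothesis spaces, what is the optimal delay on sets of at most $k$ words of length $n$ when both parameters grow? Theorems 3 and 9 place it between $\Omega(n)$ and $O(kn)$.*

(c) *Can the consistent and conservative learner of Theorem 3 be replaced by one whose transducer is single-valued on all strings?*
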